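\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\proofstart}{\noindent\textbf{Proof:} }
\newcommand{\proofend}{\hfill$\blacksquare$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{sass}{Standing Assumption}

\begin{document}

\title{\LARGE Homogeneity at infinity in discrete-time optimal control:
uniform relative convergence of value iteration for generic polynomial
systems of odd degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study value iteration on the whole unbounded state space, for
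discrete-time polynomial systems with an equilibrium at the origin,
unconstrained inputs and a positive definite quadratic cost. We fix any
dimensions and any odd degree of at least three. For all systems outside a
proper algebraic subset of the coefficient space, we prove that exact value
iteration converges geometrically in relative error, uniformly over all
states and all non-negative initial functions vanishing at the origin. After
finitely many iterations, the resulting feedback is globally asymptotically
stabilizing and optimal within any prescribed factor larger than one. This
holds even though, with fewer inputs than states, the value function is not
bounded by any multiple of the stage cost. The proof rests on a new
controllability property, which we derive from the homogeneity of the leading
part of the dynamics: any trajectory of a certain fixed length can be replaced
by one that ends at the origin and whose peak is larger by at most a constant
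factor. Examples show that neither the genericity nor the parity of the degree
can be dropped.
\end{abstract}

\section{Introduction}

Optimal control of controllable linear systems with positive definite
quadratic costs has a global theory \cite{kalman}. The Riccati iteration
converges geometrically, and finitely many iterations give a feedback that is
stabilizing and near-optimal from every initial state. Much less is available
for value iteration (VI), its nonlinear counterpart. Convergence is in general
only pointwise \cite{bertsekas,stopping}, so the number of iterations needed
may grow without bound with the size of the state. Guarantees are therefore
usually given on a compact set. Global rates are known when the value function
is bounded by a multiple of the stage cost, a property called cost
controllability, or under related linear stabilizability and detectability
bounds \cite{lincoln,grune-rantzer,grimm}.

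Homogeneity is a natural way to pass from a compact set to the whole space. In
discrete time, it yields such linear bounds for dynamics of degree one
\cite{grimm,rinehart}. In continuous time, it does so for suitable degrees
once the stage cost is adapted to the dilation \cite{cgw}. To reach polynomial
systems in discrete time, Granzotto, Postoyan, Bu\c{s}oniu, Ne\v{s}i\'c and
Daafouz \cite{source} extended the homogeneity notion of
\cite{sanchez19,sanchez20} to systems with inputs. They showed that solutions
scale along rays for any degree, and deduced lower and upper bounds on each VI
iterate over the whole state space. For degrees other than one and costs of
positive degree, however, the scaling factors in these two bounds drift apart
as the iterations proceed. Moreover, finiteness of the infinite-horizon cost is
assumed. It was thus left open whether finitely many iterations can give
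near-optimal inputs at all states of a polynomial system.

In this work, we show that they can for generic systems of odd degree
$\nu\geq3$, with $n$ states, $m$ unconstrained inputs and an equilibrium at
the origin. Our main result is a controllability property. There are a horizon
$N$, depending only on $n$, $m$ and $\nu$, and a constant $C$ such that the
following holds for every $R$. If states and inputs can be kept in the ball of
radius $R$ for $N$ steps, then the same initial state can be steered exactly to
the origin in $N$ steps within the ball of radius $CR$. The hypotheses are
three explicit non-degeneracy conditions, and we prove that almost every
polynomial system of degree $\nu$ satisfies them.

We then apply this property to VI, for a class of stage costs that includes
positive definite quadratic forms. We obtain lower and upper bounds on the
optimal value function whose ratio tends to one geometrically, uniformly on
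$\R^n\setminus\{0\}$. Global stability and near-optimality follow after
finitely many iterations. These conclusions do not come from cost
controllability. When $m<n$, the optimal quadratic cost grows along almost
every ray like $|x|^{2\nu^{\lceil n/m\rceil-1}}$, so that property fails. We
also obtain the same conclusions for generic systems $x^+=p(x)+Bu$ of odd
degree.

Dead-beat controllability of polynomial systems was studied by Ne\v{s}i\'c and
Mareels, who gave symbolic tests \cite{nm98} and results for structured classes
\cite{nm99}. The role of odd degrees in continuous time goes back to Jurdjevic
and Kupka \cite{jk}, and degree theory is a classical tool for global
controllability, see \cite[Chapter~3]{coron}. We use that tool in a preliminary
step. Once the main result is established, the convergence rate follows from
the argument of \cite{lincoln}, applied to $N$ steps at a time. To our
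knowledge, the main result, the genericity of its hypotheses and the resulting
uniform convergence are new. We consider exact VI throughout, and we make no
claim about its computational cost.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains
the main result, which is applied to VI in Section~\ref{sec:vi}. Genericity is
proved in Section~\ref{sec:ensure}. Section~\ref{sec:case} examines exceptional
systems, including the van der Pol example of \cite{source}, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and the induced operator norms, and
$\dist(x,S)$ for the distance from $x$ to a set $S$. The class
$\mathcal{K}_\infty$ consists of the increasing bijections of $[0,\infty)$.
Input sequences are written $\bm{u}=(u_0,u_1,\ldots)$. Given $\nu,\rho>0$, the
scaling map of \cite{source} for the standard dilation is
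\[
\Lambda(\rho)\bm{u}:=(\rho u_0,\ \rho^{\nu}u_1,\ \rho^{\nu^2}u_2,\ \ldots).
\]
A \emph{form} is a homogeneous scalar polynomial. We use four classical facts.

\begin{enumerate}
\item[(F1)] \emph{Borsuk's theorem} \cite[Chapter~1]{deimling}. Let $F$ and $G$
be continuous maps from the closed unit ball of $\R^n$ to $\R^n$. If $F$ is odd
and $|G-F|<|F|$ on the unit sphere, then $G$ has a zero in the ball.
\item[(F2)] \emph{Resultant} \cite[Chapter~3]{clo}. There is a polynomial in
the coefficients of $n$ forms of given positive degrees in $n$ variables that
vanishes exactly when the forms have a common non-zero complex root.
\item[(F3)] \emph{Semialgebraic sets} \cite{bcr}. Sets defined by first-order
formulas over the reals are semialgebraic, and quantifiers can be eliminated
algorithmically when the coefficients are rational. Projections do not increase
dimension. A semialgebraic family of sets of dimension at most $d_1$, indexed
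by a set of dimension $d_2$, has total dimension at most $d_1+d_2$. A
semialgebraic set of measure zero lies in a proper algebraic subset.
\item[(F4)] \emph{Parametric transversality} \cite[Chapter~2]{gp}. If
$(h,y)\mapsto F(h,y)$ is a smooth submersion on an open subset of a product of
Euclidean spaces, then $0$ is a regular value of $F(h,\cdot)$ for almost every
$h$.
\end{enumerate}

\section{Main results}\label{sec:main}

We first state the assumptions on the system. We then show that every state can
be steered to the origin, and finally that this can be done with a peak that is
optimal up to a constant factor.

\subsection{System with a homogeneous leading part}

Consider
\begin{equation}
x^+=f(x,u),\label{eq:plant}
\end{equation}
with state $x\in\R^n$ and input $u\in\R^m$, where $n,m\geq1$. We set
$z:=(x,u)$ and $\kappa:=\lceil n/m\rceil$.

\begin{sass}[SA1] The map $f$ is $C^2$ and $f(0)=0$. There exist a real number
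$\nu\geq3$ and an odd $C^1$ map $h:\R^{n+m}\to\R^n$, with
$h(\varepsilon z)=\varepsilon^\nu h(z)$ for all $z$ and all $\varepsilon>0$,
such that, as $|z|\to\infty$,
\begin{gather*}
|f(z)-h(z)|=O(|z|^{\nu-1}),\\
|Df(z)-Dh(z)|+|D^2f(z)|=O(|z|^{\nu-2}).
\end{gather*}
\hfill$\Box$
\end{sass}

Any polynomial map of odd degree $\nu\geq3$ with $f(0)=0$ satisfies SA1, with
$h$ its part of degree $\nu$. Euler's identity $Dh(z)z=\nu h(z)$ gives
\begin{equation}
Df(z)z=\nu f(z)+O(|z|^{\nu-1}).\label{eq:euler}
\end{equation}

Let $\phi(k,x,\bm{u})$ be the solution to \eqref{eq:plant} at time $k$, and let
$\phi_h(k,x,\bm{u})$ be the solution to $x^+=h(x,u)$. The \emph{peak} over $d$
steps is
\[
P_d(x,\bm{u}):=\max_{0\leq k<d}\big|\big(\phi(k,x,\bm{u}),u_k\big)\big|,
\]
with $P_0:=0$. Let $\mathcal{U}\subseteq(\R^m)^\kappa$ be the $n$-dimensional
space of sequences in which the first $\kappa m-n$ components of $u_0$ are
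zero.

\begin{sass}[SA2] The following holds.
\begin{enumerate}
\item[(i)] The pair $(\partial_xf(0),\partial_uf(0))$ is controllable.
\item[(ii)] $\phi_h(\kappa,0,\bm{u})\neq0$ for all
$\bm{u}\in\mathcal{U}\setminus\{0\}$.
\item[(iii)] For each $d\in\{1,\ldots,\kappa-1\}$, the derivative of
$\phi_h(d,\cdot,\cdot)$ has rank $n$ at every $(x,\bm{u})$ such that
$\phi_h(d,x,\bm{u})=0$ and $\phi_h(k,x,\bm{u})\neq0$ for $0\leq k<d$.
\hfill$\Box$
\end{enumerate}
\end{sass}

If $h$ were linear, item (ii) would say that a particular $n\times n$ minor of
the Kalman matrix is non-zero. By prepending zero inputs, item (ii) implies
\begin{equation}
\phi_h(d,0,\bm{u})\neq0\quad\text{for }1\leq d<\kappa,\ 
\bm{u}\in(\R^m)^d\setminus\{0\}.\label{eq:noreturn}
\end{equation}
In item (iii), the derivative is taken with respect to both $x$ and $\bm{u}$.
Section~\ref{sec:ensure} shows that SA2 is generic.

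By \cite[Lemma~1]{source}, or a direct induction,
$\phi_h(k,\rho x,\Lambda(\rho)\bm{u})=\rho^{\nu^k}\phi_h(k,x,\bm{u})$. The same
law holds asymptotically for $f$.

\begin{lem}\label{lem:scaling} For each $k$, as $\rho\to\infty$,
\[
\rho^{-\nu^k}\phi(k,\rho x,\Lambda(\rho)\bm{u})\to\phi_h(k,x,\bm{u}),
\]
uniformly for $(x,u_0,\ldots,u_{k-1})$ in bounded sets.\hfill$\Box$
\end{lem}

\proofstart Let $\xi_k$ be the left-hand side and $f_s(z):=s^{-\nu}f(sz)$. Then
$\xi_0=x$ and $\xi_{k+1}=f_s(\xi_k,u_k)$ with $s=\rho^{\nu^k}$. By SA1,
$f_s\to h$ uniformly on bounded sets as $s\to\infty$. The result follows by
induction on $k$.\proofend

\subsection{Dead-beat controllability}

\begin{prop}\label{prop:deadbeat} There exists $C_0$ such that every
$x\in\R^n$ can be steered to the origin
\begin{enumerate}
\item[(i)] in $\kappa$ steps, with peak at most $C_0(1+|x|)^{\nu^{\kappa-1}}$;
\item[(ii)] in $n$ steps, with peak at most $C_0(|x|+|x|^{\nu^{\kappa-1}})$.
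\hfill$\Box$
\end{enumerate}
\end{prop}

\proofstart Let $\rho:=M(1+|x|)$ with $M\geq1$, and let $\bm{v}$ range over the
closed unit ball of $\mathcal{U}$. By Lemma~\ref{lem:scaling}, for
$k\leq\kappa$,
\[
G_k(\bm{v}):=\rho^{-\nu^k}\phi(k,x,\Lambda(\rho)\bm{v})\to\phi_h(k,0,\bm{v})
\]
as $M\to\infty$, uniformly in $x$ and $\bm{v}$. The map
$\phi_h(\kappa,0,\cdot)$ is odd, and by SA2(ii) it does not vanish on the unit
sphere of $\mathcal{U}$. Hence, for a large $M$ independent of $x$, (F1) gives
$\bm{v}$ with $G_\kappa(\bm{v})=0$, and the $G_k(\bm{v})$ are bounded
independently of $x$. The sequence $\Lambda(\rho)\bm{v}$ proves (i).

By SA2(i) and the implicit function theorem, there is a $C^1$ map
$x\mapsto\bm{u}(x)$ near the origin with $\bm{u}(0)=0$ and
$\phi(n,x,\bm{u}(x))=0$. This proves (ii) for small $x$. For the other states,
use (i) followed by zero inputs, as $\kappa\leq n$ and $f(0)=0$.\proofend

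Both the number of steps and the exponent in item (i) are optimal.

\begin{prop}\label{prop:growth} Let $m<n$. For almost every $x\in\R^n$, there
exists $c>0$ such that
$|\phi(\kappa-1,\varepsilon x,\bm{u})|\geq c\,\varepsilon^{\nu^{\kappa-1}}$ for
all sufficiently large $\varepsilon$ and all $\bm{u}$.\hfill$\Box$
\end{prop}

\proofstart Let $Z$ be the set of states that $h$ can steer to the origin in
$\kappa-1$ steps. It is invariant under positive scaling. By SA2(iii),
$Z\setminus\{0\}$ is a finite union of projections of $C^1$ manifolds of
dimensions $dm\leq(\kappa-1)m<n$, so $Z$ has measure zero.

Suppose the claim fails at some $x\notin Z$. Then there are sequences
$\varepsilon\to\infty$ and $\bm{u}\in(\R^m)^{\kappa-1}$ along which
$\varepsilon^{-\nu^{\kappa-1}}\phi(\kappa-1,\varepsilon x,\bm{u})\to0$. Let
$\rho$ be the largest of $\varepsilon$ and the numbers $|u_k|^{1/\nu^k}$. Along
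a subsequence, $(\varepsilon/\rho,\Lambda(1/\rho)\bm{u})$ converges to some
$(t,\bm{v})\neq0$. Lemma~\ref{lem:scaling} gives
$\phi_h(\kappa-1,tx,\bm{v})=0$. This contradicts $x\notin Z$ if $t>0$, and
\eqref{eq:noreturn} if $t=0$.\proofend

\subsection{Reaching the origin with a near-minimal peak}

Proposition~\ref{prop:deadbeat} only captures the worst case. Near the rays in
$Z$, a state may be kept far below the level $|x|^{\nu^{\kappa-1}}$ by inputs
that cancel the leading terms of $f$. The main result says that whatever level
can be maintained for long enough also suffices, up to a constant, to reach the
origin. Define
\[
T:=\lceil\nu^{\kappa-1}\rceil,\qquad N:=(2n+1)T+\kappa.
\]

\begin{thm}\label{thm:peak} Under SA1 and SA2, there exists $C\geq1$ with the
following property. For any $x\in\R^n$ and $\bm{u}\in(\R^m)^N$, there exists
$\bm{v}\in(\R^m)^N$ such that
\begin{equation}
\phi(N,x,\bm{v})=0,\qquad P_N(x,\bm{v})\leq C\,P_N(x,\bm{u}).\label{eq:peak}
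\end{equation}
\hfill$\Box$
\end{thm}

The proof follows a nearly flat piece of the reachable set along the given
trajectory. If this piece passes close to the origin,
Proposition~\ref{prop:deadbeat} applies. Otherwise it is transverse to the ray
through the current state. By homogeneity, the radial direction can then be
exchanged for an input variation, and the piece gains one dimension. This can
happen at most $n$ times.

\medskip
\proofstart Suppose the statement is false. Then, for each integer
$\iota\geq1$, there is a pair $(x,\bm{u})$ with $R:=P_N(x,\bm{u})$ such that
every $\bm{v}$ steering $x$ to the origin in $N$ steps has
$P_N(x,\bm{v})>\iota R$. Since $|x|\leq R$,
Proposition~\ref{prop:deadbeat}(ii) implies $R\to\infty$.

We omit the index $\iota$ and pass to subsequences freely. We write
$A\lesssim B$, or $A=O(B)$, if $|A|$ is at most a constant times $B$ for all
large $\iota$. The constant is independent of $\iota$ and of any vectors being
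quantified over. We write $A\ll B$ if $A/B\to0$. Set
\begin{gather*}
x_k:=\phi(k,x,\bm{u}),\quad z_k:=(x_k,u_k),\quad \rho_k:=|z_k|,\\
a:=R^{1/\nu^{\kappa-1}},\quad K:=N-\kappa,\\
S_k:=\{\phi(k,x,\bm{v}):P_k(x,\bm{v})\leq2R\}.
\end{gather*}
The set $S_k$ is compact and contains $x_k$.

\emph{Step 1: reachable states stay large.} We have
\begin{equation}
\dist(0,S_k)\gg a\qquad\text{for }0\leq k\leq K.\label{eq:far}
\end{equation}
Otherwise, along a subsequence, some $S_k$ contains a state of norm $O(a)$.
Proposition~\ref{prop:deadbeat}(i) steers it to the origin in $\kappa$ more
steps with peak $O(R)$, contrary to the choice of $(x,\bm{u})$. In particular,
\[
1\ll a\ll|x_k|\leq\rho_k\leq R\qquad\text{for }k\leq K.
\]
This is impossible if $\kappa=1$, so we assume $\kappa\geq2$.

We may assume that $z_k/\rho_k$ converges to a unit vector
$\hat z_k=(\hat x_k,\hat u_k)$ for each $k\leq K$. By SA1,
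\begin{equation}
\rho_k^{-\nu}x_{k+1}\to h(\hat z_k),\qquad
\rho_k^{1-\nu}Df(z_k)\to Dh(\hat z_k).\label{eq:limits}
\end{equation}

\emph{Step 2: arcs and blocks.} Call an index $k<K$ \emph{critical} if
$h(\hat z_k)=0$, and a \emph{descent} if $|x_{k+1}|\leq a\rho_k$. We may assume
that the set of descents does not depend on $\iota$. Every descent is critical,
because $a\rho_k\ll\rho_k^\nu$.

Any $T$ consecutive indices $k,\ldots,k+T-1<K$ contain a descent, since
otherwise $\rho_{k+T}>a^T\rho_k>R$. Let $t_0:=0$, and let $t_s-1$ be the $s$-th
descent. Then $t_{2n+1}\leq K$. The intervals $\{t_s,\ldots,t_{s+1}-1\}$, for
$0\leq s\leq2n$, are called \emph{arcs}. In Steps 2 to 5, we fix an arc
$\{b,\ldots,e\}$. Its only descent is $e$, so
\begin{equation}
|x_b|\leq\rho_b\leq\rho_e,\qquad|x_{e+1}|\leq a\rho_e.\label{eq:arc}
\end{equation}

Cut the arc into \emph{blocks} after each critical index. If $k$ is not
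critical, then $\rho_{k+1}\gtrsim\rho_k^\nu$ by \eqref{eq:limits}. Hence
$\kappa-1$ consecutive non-critical indices starting at $k$ would give
$\rho_{k+\kappa-1}\gtrsim\rho_k^{\nu^{\kappa-1}}\gg R$, which is false. Each
block thus has length at most $\kappa-1$.

If $k$ is not critical and $\hat x_{k+1}\neq0$, then \eqref{eq:limits} shows
that $\hat x_{k+1}$ is a positive multiple of $h(\hat z_k)$. Suppose that
$\hat x_k=0$ for some $k$ in a block, and take the last such $k$. Then
$\hat u_k\neq0$, and suitable positive multiples of
$\hat z_k,\hat z_{k+1},\ldots$ form a solution to $x^+=h(x,u)$ that starts at
the origin and returns to it at the end of the block. This contradicts
\eqref{eq:noreturn}. Therefore $\hat x_k\neq0$ on the whole arc, that is,
\begin{equation}
\rho_k\lesssim|x_k|\qquad\text{for }b\leq k\leq e.\label{eq:noreset}
\end{equation}

It also follows that, on each block, positive multiples $c_k\hat z_k$ form a
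solution to $x^+=h(x,u)$ that first reaches the origin at the end of the block.
Its linearization has matrices $c_k^{\nu-1}Dh(\hat z_k)$. By SA2(iii), it maps
the initial state and the inputs onto $\R^n$. Rescaling the variables at each
step removes the factors $c_k^{\nu-1}$. Composing the blocks, we find that the
recursion $\xi_{k+1}=Dh(\hat z_k)(\xi_k,v_k)$ defines a surjective linear map
$\hat L:(\xi_b,v_b,\ldots,v_e)\mapsto\xi_{e+1}$.

\emph{Step 3: estimates along an arc.} Let $\bm{v}=(v_b,\ldots,v_e)$ range over
$\mathcal{V}:=(\R^m)^{e-b+1}$. Define $L(w,\bm{v}):=\xi_{e+1}$, where
\begin{equation}
\xi_b=w,\qquad\xi_{k+1}=\rho_k^{1-\nu}Df(z_k)(\xi_k,v_k).\label{eq:lin}
\end{equation}
By \eqref{eq:limits}, $L\to\hat L$. Hence $|L|\lesssim1$, the map $L$ is onto,
and
\begin{equation}
|Ly|\gtrsim|y|\qquad\text{for }y\in(\ker L)^\perp.\label{eq:onto}
\end{equation}
Define $g_b:=1$, $g_{k+1}:=\rho_k^{\nu-1}g_k$ and $H_k:=\rho_k/g_k$ for
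$b\leq k\leq e$. Put $G:=g_{e+1}$ and $H:=H_e$. Since $\nu\geq3$,
\begin{equation}
G\geq\rho_e^2,\qquad GH=\rho_e^\nu\geq a\rho_e^2.\label{eq:gain}
\end{equation}
For $b\leq k<e$, \eqref{eq:noreset} gives $\rho_{k+1}\lesssim\rho_k^\nu$, and
so $H_{k+1}\lesssim H_k$. Consequently,
\begin{equation}
H\lesssim H_k\lesssim|x_b|\qquad\text{for }b\leq k\leq e.\label{eq:H}
\end{equation}

Now start from $x_b+w$ at time $b$, apply the inputs $u_k+g_kv_k$, and write
the resulting states as $x_k+g_ky_k$. If $|(y_k,v_k)|\leq H_k/2$, the perturbed
state--input pair is within $\rho_k/2$ of $z_k$. Taylor's formula and the bound
on $D^2f$ then give
\[
y_{k+1}=\rho_k^{1-\nu}Df(z_k)(y_k,v_k)+O\big(|(y_k,v_k)|^2/H_k\big).
\]
By \eqref{eq:H} and induction on $k$, there is a constant $c_1\in(0,1]$ with
the following property. If $|(w,\bm{v})|\leq c_1H$, then the perturbed
state--input pairs have norm at most $2R$ on the arc, and the final state is
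\begin{equation}
x_{e+1}+G\,L(w,\bm{v})+O\big(G|(w,\bm{v})|^2/H\big).\label{eq:taylor}
\end{equation}

Next, let $v^\circ_k:=\nu^{k-b}u_k/g_k$, so that $(x_b,\bm{v}^\circ)$ is the
infinitesimal form of the scaling in Lemma~\ref{lem:scaling}. For these data,
\eqref{eq:lin}, \eqref{eq:euler} and $g_k\geq1$ give by induction
\[
\xi_k=\nu^{k-b}x_k/g_k+O(1)\qquad\text{for }b\leq k\leq e+1.
\]
By \eqref{eq:arc} and \eqref{eq:gain}, $|x_{e+1}|/G\leq a/\rho_e\ll1$. Together
with \eqref{eq:H}, this yields
\begin{equation}
|L(x_b,\bm{v}^\circ)|\lesssim1,\qquad|\bm{v}^\circ|\lesssim|x_b|.
\label{eq:radial}
\end{equation}

\emph{Step 4: gaining a direction.} Let $W,W'$ be linear subspaces of $\R^n$
and $\sigma\in(0,1]$. We say that $W$ \emph{$\sigma$-covers} $W'$ if every
$w'\in W'$ equals $L(w,\bm{v})$ for some $w\in W$ and $\bm{v}\in\mathcal{V}$
with $|(w,\bm{v})|\leq|w'|/\sigma$. Let $d:=\dim W$. We claim the following.
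\begin{enumerate}
\item[(a)] $W$ $\sigma$-covers a subspace of dimension $d$, with
$\sigma\gtrsim1$.
\item[(b)] If $\Delta:=\dist(x_b,W)\gg1$, then $W$ $\sigma$-covers a subspace
of dimension $d+1$, with $\sigma\gtrsim\Delta/|x_b|$.
\end{enumerate}
The space $(\ker L)^\perp$ has dimension $n$, and $W\times\mathcal{V}$ has
codimension $n-d$. Their intersection therefore contains a subspace of
dimension $d$, whose image under $L$ proves (a) by \eqref{eq:onto}.

For (b), the same argument gives a subspace $Y$ of
$(W\oplus\R x_b)\times\mathcal{V}$, of dimension $d+1$, on which
$|Ly|\gtrsim|y|$. Write $y\in Y$ as $(w+tx_b,\bm{v})$ with $w\in W$. Then
$|t|\leq|y|/\Delta$. The vector
\[
\tilde y:=y-t(x_b,\bm{v}^\circ)\in W\times\mathcal{V}
\]
depends linearly on $y$. By \eqref{eq:radial} and $1\ll\Delta\leq|x_b|$,
\[
|L\tilde y|\geq|Ly|-O(|y|/\Delta)\gtrsim|y|,\qquad
|\tilde y|\lesssim|y|\,|x_b|/\Delta.
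\]
So $W':=\{L\tilde y:y\in Y\}$ has dimension $d+1$ and proves (b).

\emph{Step 5: propagating flatness.} Call a subspace $W$ \emph{$r$-tangent at
time $k$}, where $r>0$, if
\[
\dist(x_k+w,S_k)\leq|w|^2/r\qquad\text{for all }w\in W.
\]
Suppose that $W$ is $r$-tangent at time $b$ with $r\gtrsim a$, and that $W$
$\sigma$-covers $W'$. We claim that $W'$ is $r'$-tangent at time $e+1$, with
\begin{equation}
r'\gtrsim\sigma^2a\rho_e^2.\label{eq:propagate}
\end{equation}
Let $r_0:=\min\{r,H\}$. Given $w'\in W'$, write $w'=G\,L(w,\bm{v})$ with
$w\in W$ and $\theta:=|(w,\bm{v})|\leq|w'|/(\sigma G)$.

If $\theta\leq c_1r_0/2$, choose $s\in S_b$ with
$|s-x_b-w|\leq\theta^2/r\leq\theta$. Then
$|(s-x_b,\bm{v})|\leq2\theta\leq c_1H$. By Step 3, the inputs $u_k+g_kv_k$
steer $s$ to a point of $S_{e+1}$. By \eqref{eq:taylor}, this point is
\[
x_{e+1}+w'+O(G\theta^2/r_0).
\]
If instead $\theta>c_1r_0/2$, then $|w'|\gtrsim\sigma^2Gr_0$, and
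$\dist(x_{e+1}+w',S_{e+1})\leq|w'|$ because $x_{e+1}\in S_{e+1}$. In both
cases,
\[
\dist(x_{e+1}+w',S_{e+1})\lesssim|w'|^2/(\sigma^2Gr_0).
\]
Since $Gr_0\gtrsim a\rho_e^2$ by \eqref{eq:gain}, the claim follows.

\emph{Step 6: induction on the dimension.} We construct, for $d=0,\ldots,n$, a
subspace $W_d$ of dimension $d$ that is $r$-tangent at time $t_{2d}$ with
$r\gtrsim a$. We start with $W_0:=\{0\}$ and $r=a$.

Given $W_d$, apply (a) and \eqref{eq:propagate} on the arc that starts at
$t_{2d}$. We obtain a subspace $W'$ of dimension $d$ that is $r'$-tangent at
time $e+1=t_{2d+1}$, with $r'\gtrsim a\rho_e^2$. Let $w$ be the orthogonal
projection of $-x_{e+1}$ onto $W'$. Then $|w|\leq a\rho_e$ by \eqref{eq:arc},
so
\begin{align*}
\dist(0,S_{e+1})&\leq|x_{e+1}+w|+|w|^2/r'\\
&\leq\dist(x_{e+1},W')+O(a).
\end{align*}
In view of \eqref{eq:far},
\begin{equation}
\dist(x_{t_{2d+1}},W')\gg a.\label{eq:transverse}
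\end{equation}
If $d<n$, we move to the next arc, which we again denote by $\{b,\ldots,e\}$.
By \eqref{eq:transverse}, (b) and \eqref{eq:arc}, $W'$ $\sigma$-covers a
subspace $W_{d+1}$ of dimension $d+1$, with $\sigma\gtrsim a/\rho_e$. Since
$r'\gtrsim a$, \eqref{eq:propagate} shows that $W_{d+1}$ is $r$-tangent at time
$t_{2d+2}$ with $r\gtrsim a^3\geq a$. This completes the induction.

For $d=n$ we have $W'=\R^n$, which contradicts \eqref{eq:transverse}.\proofend

\section{Application to value iteration}\label{sec:vi}

We now turn Theorem~\ref{thm:peak} into global guarantees for VI.

\subsection{Value iteration}

The stage cost satisfies the next assumption.

\begin{sass}[SA3] The function $\ell:\R^{n+m}\to[0,\infty)$ is continuous.
There exist $\omega\in\mathcal{K}_\infty$ and $c_\ell\geq1$ such that
$\omega(|z|)\leq\ell(z)\leq c_\ell\,\omega(|z|)$ and
$\omega(2s)\leq c_\ell\,\omega(s)$ for all $z$ and all $s\geq0$.\hfill$\Box$
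\end{sass}

SA3 holds for positive definite quadratic forms in $(x,u)$. More generally, it
holds for finite sums of continuous positive definite functions that are
homogeneous of positive degrees for the standard dilation. The optimal value
function is
\[
V_\star(x):=\inf_{\bm{u}}\sum_{k=0}^{\infty}\ell\big(\phi(k,x,\bm{u}),u_k\big).
\]
Given any $V_0:\R^n\to[0,\infty]$ with $V_0(0)=0$, VI generates
\begin{equation}
V_{i+1}(x):=\inf_u\big[\ell(x,u)+V_i(f(x,u))\big].\label{eq:vi}
\end{equation}
Let $\Vl_i$ be the iterates obtained from $V_0=0$. Let $\Vu_i$ be those
obtained from the function that is $0$ at the origin and $\infty$ elsewhere.
Thus $\Vl_i$ is the optimal cost over $i$ steps, and $\Vu_i$ is the same with
the constraint that the final state is the origin. Since $\ell$ is continuous
and coercive, these optimal costs are attained when finite. Since $f(0)=0$ and
$\ell(0)=0$,
\begin{equation}
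\Vl_i\leq\Vl_{i+1}\leq V_\star\leq\Vu_{i+1}\leq\Vu_i,\quad
\Vl_i\leq V_i\leq\Vu_i.\label{eq:order}
\end{equation}

\begin{rem} Let $m<n$ and let $\ell$ be quadratic. By
Propositions~\ref{prop:deadbeat} and~\ref{prop:growth},
$V_\star(\varepsilon x)$ is of exact order $\varepsilon^{2\nu^{\kappa-1}}$ as
$\varepsilon\to\infty$, for almost every $x$. On the other hand,
$\ell(\varepsilon x,0)$ is of order $\varepsilon^2$. Hence no global inequality
$V_\star(x)\leq\gamma\,\ell(x,u)$ holds, and the rate in \cite{lincoln} does
not apply to \eqref{eq:vi} on $\R^n$.\hfill$\Box$
\end{rem}

\subsection{Guarantees}

\begin{thm}\label{thm:vi} Under SA1--SA3, there exists $\gamma>1$ such that,
for all $i\geq N$ and $x\in\R^n$,
\begin{equation}
\Vu_i(x)\leq(1+\eta_i)\Vl_i(x),\qquad
\eta_i:=\gamma\Big(1-\frac1\gamma\Big)^{\lfloor i/N\rfloor}.\label{eq:rate}
\end{equation}
In particular, $|V_i(x)-V_\star(x)|\leq\eta_iV_\star(x)$ for every
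$V_0:\R^n\to[0,\infty]$ with $V_0(0)=0$.\hfill$\Box$
\end{thm}

\proofstart Let $\bm{u}$ attain $\Vl_N(x)$ and let $R:=P_N(x,\bm{u})$. Then
$\omega(R)\leq\Vl_N(x)$. Theorem~\ref{thm:peak} gives
$\Vu_N(x)\leq Nc_\ell\,\omega(CR)$. By the doubling property of $\omega$, there
is $\gamma>1$, independent of $x$, such that
\begin{equation}
\Vu_N(x)\leq\gamma\,\Vl_N(x).\label{eq:key}
\end{equation}
This is \eqref{eq:rate} for $i=N$.

Assume that \eqref{eq:rate} holds for some $i\geq N$. Take a trajectory
attaining $\Vl_{i+N}(x)$. Let $J$ be the cost of its first $N$ steps and $y$
its state at time $N$, so that $\Vl_{i+N}(x)=J+\Vl_i(y)$. By \eqref{eq:key} and
\eqref{eq:order}, $J\geq\Vl_N(x)\geq\Vl_{i+N}(x)/\gamma$. Hence
$\Vl_i(y)\leq(1-1/\gamma)\Vl_{i+N}(x)$, and
\begin{align*}
\Vu_{i+N}(x)&\leq J+\Vu_i(y)\leq\Vl_{i+N}(x)+\eta_i\Vl_i(y)\\
&\leq(1+\eta_{i+N})\Vl_{i+N}(x).
\end{align*}
So \eqref{eq:rate} holds when $i$ is a multiple of $N$. The other values of $i$
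and the last assertion follow from \eqref{eq:order}.\proofend

As in \cite{source}, any function between the two bounds can be used for
control. Given $\widehat V$ with $\Vl_i\leq\widehat V\leq\Vu_i$, consider
\begin{equation}
u_k\in\operatorname*{arg\,min}_u\big[\ell(x_k,u)+\widehat V(f(x_k,u))\big].
\label{eq:greedy}
\end{equation}
Minimizers exist when $\widehat V$ is lower semicontinuous. This includes
$\widehat V=\Vl_i$, which gives model predictive control with horizon $i+1$ and
with no terminal cost or constraint.

\begin{thm}\label{thm:loop} Suppose SA1--SA3 hold. Let $i\geq N$ be large
enough that $\zeta:=(1+\eta_i)^2-1$ satisfies $(1+\zeta)^N\leq1+1/(2\gamma)$.
Then every solution to \eqref{eq:plant} and \eqref{eq:greedy}, from any
$x_0\in\R^n$, satisfies
\begin{gather}
V_\star(x_k)\leq2\Big(1-\frac1{2\gamma}\Big)^{\lfloor k/N\rfloor}V_\star(x_0)
\quad\text{for }k\geq0,\label{eq:decay}\\
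\sum_{k=0}^\infty\ell(x_k,u_k)\leq(1+4\gamma N\zeta)\,V_\star(x_0).
\label{eq:perf}
\end{gather}
In particular, the origin is globally asymptotically stable for the closed
loop.\hfill$\Box$
\end{thm}

\proofstart Write $\ell_k:=\ell(x_k,u_k)$. By \eqref{eq:order} and
\eqref{eq:rate}, we have $V_\star\leq(1+\eta_i)\widehat V$ and
$\Vu_{i+1}\leq(1+\eta_i)V_\star$. By \eqref{eq:greedy},
$\ell_k+\widehat V(x_{k+1})\leq\Vu_{i+1}(x_k)$. Therefore
\begin{equation}
\ell_k+V_\star(x_{k+1})\leq(1+\zeta)V_\star(x_k).\label{eq:onestep}
\end{equation}
Iterating gives $\sum_{k<j}\ell_k+V_\star(x_j)\leq(1+\zeta)^jV_\star(x_0)$.
Hence $V_\star(x_j)\leq2V_\star(x_0)$ for $j<N$. Moreover,
$\sum_{k<N}\ell_k\geq\Vl_N(x_0)\geq V_\star(x_0)/\gamma$ by \eqref{eq:key}, so
\[
V_\star(x_N)\leq\Big(1-\frac1{2\gamma}\Big)V_\star(x_0).
\]
Repeating this from $x_N,x_{2N},\ldots$ proves \eqref{eq:decay}. It follows
that $\sum_kV_\star(x_k)\leq4\gamma NV_\star(x_0)$, and summing
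\eqref{eq:onestep} gives \eqref{eq:perf}.

Finally, $\omega(|x|)\leq V_\star(x)\leq\gamma\Vl_N(x)$. The function $\Vl_N$
is bounded by the cost of $N$ zero inputs, which is continuous and vanishes at
the origin. So $V_\star$ lies between two $\mathcal{K}_\infty$ functions of
$|x|$, and \eqref{eq:decay} implies global asymptotic stability.\proofend

\subsection{Algorithm}

The proof of Theorem~\ref{thm:peak} gives no estimate of $C$. For polynomial
data, a valid $\gamma$ can nevertheless be found, so that one finite
computation provides near-optimal inputs for all states.

\begin{cor}\label{cor:algo} Let $f$ and $\ell$ be polynomial with rational
coefficients and satisfy SA1--SA3. Given a rational $\varepsilon>0$, one can
compute in finite time a semialgebraic feedback that globally asymptotically
stabilizes the origin, and whose cost is at most $(1+\varepsilon)V_\star(x)$
for every $x\in\R^n$.\hfill$\Box$
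\end{cor}

\proofstart By (F3), the functions $\Vl_i$ and $\Vu_i$ have computable
semialgebraic descriptions, and the validity of \eqref{eq:key} on $\R^n$ is
decidable for each integer $\gamma$. Test $\gamma=2,3,\ldots$ until it holds,
which happens by Theorem~\ref{thm:vi}. The proofs of Theorems~\ref{thm:vi}
and~\ref{thm:loop} apply to any $\gamma$ satisfying \eqref{eq:key}. Choose $i$
as in Theorem~\ref{thm:loop} and such that $4\gamma N\zeta\leq\varepsilon$.
Return the lexicographically smallest minimizer in \eqref{eq:greedy} with
$\widehat V=\Vl_i$.\proofend

\section{Ensuring the standing assumptions}\label{sec:ensure}

We prove that SA2 is generic, give an explicit family that satisfies it, and
then treat systems with an additive input.

\subsection{Generic polynomial systems}

\begin{thm}\label{thm:generic} Fix $n,m\geq1$ and an odd integer $\nu\geq3$.
Consider the space of polynomial maps $f:\R^{n+m}\to\R^n$ of degree at most
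$\nu$ with $f(0)=0$. Outside a proper algebraic subset of this space, SA1 and
SA2 hold. For all such $f$ and all $\ell$ satisfying SA3, the conclusions of
Theorems~\ref{thm:peak}--\ref{thm:loop} therefore hold.\hfill$\Box$
\end{thm}

\proofstart SA1 holds with $h$ the part of degree $\nu$. The set on which SA2
fails is semialgebraic, so by (F3) it suffices to show that it has measure
zero. For item (i), this is the usual genericity of linear controllability.
Items (ii) and (iii) depend only on $h$, which ranges over the space
$\mathcal{H}$ of $n$-tuples of forms of degree $\nu$.

\emph{Item (ii).} Replace each free component of $u_k$ by the $\nu^k$-th power
of a new variable. This is a bijection on real values. It turns the restriction
of $\phi_h(\kappa,0,\cdot)$ to $\mathcal{U}$ into $n$ forms of degree
$\nu^\kappa$ in $n$ variables, whose resultant is a polynomial in the
coefficients of $h$. Take for $h_j(z)$ the $\nu$-th power of the $(j+m)$-th
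component of $z$. This system shifts its coordinates by $m$ places at each
step, so the $n$ forms are pure powers of the $n$ distinct variables. By (F2),
the resultant is not identically zero, and item (ii) holds for almost every
$h$.

\emph{Item (iii).} Let $\mathbb{S}$ be the unit sphere of $\R^{n+m}$. A
\emph{chain} of length $d$ for $h$ is a tuple
$(z_1,\ldots,z_d)\in\mathbb{S}^d$, with $z_k=(x_k,u_k)$ and $x_k\neq0$, such
that $h(z_k)$ is a non-zero multiple of $x_{k+1}$ for $k<d$, and $h(z_d)=0$.
Call non-zero vectors \emph{independent} if a form of degree $\nu$ can take
arbitrary prescribed values at them. Equivalently, their $\nu$-th tensor powers
are linearly independent.

Fix an independent tuple in $\mathbb{S}^d$. The maps $h$ for which it is a
chain lie in a linear subspace of $\mathcal{H}$ of codimension
$(d-1)(n-1)+n=d(n-1)+1$. Since $\dim\mathbb{S}^d=d(n-1)+dm$, (F3) gives the
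following fact.
\begin{enumerate}
\item[($*$)] If $E\subseteq\mathbb{S}^d$ is semialgebraic with codimension at
least $dm$, then almost every $h$ has no independent chain in $E$.
\end{enumerate}

We show by induction on the length that, for almost every $h$, all chains of
length at most $\kappa-1$ are independent. This is clear for length one. Assume
it for length $d$, where $d+1\leq\kappa-1$. Then $(d+1)m<n$, so $dm\leq n-2$.
Let $(z_0,\ldots,z_d)$ be a chain that is not independent. Its tail
$(z_1,\ldots,z_d)$ is a chain, and is independent by the induction hypothesis.
Thus there is a relation
\[
\sum_{k\in I}c_kz_k^{\otimes\nu}=0,\qquad0\in I,\quad
c_k\neq0\text{ for }k\in I.
\]
Let $r$ be the dimension of the span of the $z_k$ with $k\in I$.

If $r=1$, then $z_0=\pm z_k$ for some $k\geq1$. We have $k<d$ because
$h(z_0)\neq0$. Hence $x_1$ and $x_{k+1}$ are parallel. This confines the tail
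to a set of codimension $n-1\geq dm$.

If $r\geq2$, contract the relation $\nu-2$ times with a linear form that
vanishes at no $z_k$. We obtain $M\Gamma M^\top=0$, where $M$ has columns
$z_k$, $k\in I$, and $\Gamma$ is diagonal and invertible. The range of
$\Gamma M^\top$ has dimension $r$ and lies in $\ker M$, so $|I|\geq2r$. Hence
$2r-1$ of the vectors $z_1,\ldots,z_d$ lie in a common subspace of dimension
$r$, and $r\leq d\leq n-2$. This confines the tail to a set of codimension at
least
\begin{multline*}
(2r-1)(n+m-r)-r(n+m-r)\\
=(r-1)(n+m-r)\geq n+m-2\geq dm.
\end{multline*}
There are finitely many such sets, so ($*$) excludes both cases for almost
every $h$. The induction is complete.

Now fix $d\leq\kappa-1$. Let $\Omega$ be the open set of triples $(h,x,\bm{u})$
for which the $d$ vectors $(\phi_h(k,x,\bm{u}),u_k)$, $k<d$, are non-zero and
independent. At a point of $\Omega$, choose a form $q$ of degree $\nu$ that
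equals $1$ at the last of these vectors and $0$ at the others. For any
$y\in\R^n$, replacing $h$ by $h+qy$ adds exactly $y$ to $\phi_h(d,x,\bm{u})$.
So $(h,x,\bm{u})\mapsto\phi_h(d,x,\bm{u})$ is a submersion on $\Omega$. By
(F4), for almost every $h$, the derivative with respect to $(x,\bm{u})$ has
rank $n$ at every zero in $\Omega$. Every solution considered in item (iii)
becomes a chain after normalization, and thus corresponds to a point of
$\Omega$ for almost every $h$. This proves item (iii).\proofend

\subsection{An explicit family}

\begin{prop}\label{prop:family} Let $Q$ be a positive definite form of even
degree $\nu-1\geq2$ on $\R^{n+m}$. Suppose that the last $n$ columns of
$[A^{\kappa-1}B,\ldots,AB,B]$ are linearly independent. Then
$h(z):=Q(z)(Ax+Bu)$ satisfies items (ii) and (iii) of SA2.\hfill$\Box$
\end{prop}

\proofstart We have
$\phi_h(\kappa,0,\bm{u})=\sum_kc_kA^{\kappa-1-k}Bu_k$ for some $c_k>0$
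depending on $\bm{u}$. Indeed, a factor $Q(z_k)$ vanishes only when $z_k=0$,
and it can then be replaced by $1$. This gives item (ii). Next,
\[
Dh(z)=[A\ \ B]\big(Q(z)I+z\nabla Q(z)^\top\big).
\]
The first factor has rank $n$, and the second has determinant
$\nu Q(z)^{n+m}$. So $Dh(z)$ has rank $n$ for all $z\neq0$, which gives item
(iii).\proofend

The results thus apply to this $h$ plus arbitrary polynomial terms of lower
degree, provided the origin is an equilibrium with a controllable
linearization.

\subsection{Systems with an additive input}

Consider $x^+=p(x)+Bu$, where $B$ has rank $m<n$ and $p$ is a polynomial map of
odd degree $\nu\geq3$ with $p(0)=0$. These systems violate SA2(ii), because $h$
does not depend on $u$. They can nevertheless be reduced to the previous case.
After a linear change of coordinates, $x=(y,v)\in\R^{n-m}\times\R^m$ and
\begin{equation}
y^+=p_1(y,v),\qquad v^+=p_2(y,v)+u.\label{eq:affine}
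\end{equation}

\begin{prop}\label{prop:affine} Suppose that
\begin{enumerate}
\item[(i)] the system $y^+=p_1(y,v)$, with input $v$, satisfies SA1 and SA2,
and let $N'$ be its horizon in Theorem~\ref{thm:peak};
\item[(ii)] the part of $p$ of degree $\nu$ vanishes only at the origin.
\end{enumerate}
Then, for any $\ell$ satisfying SA3, the conclusions of
Theorems~\ref{thm:peak}--\ref{thm:loop} hold for \eqref{eq:affine} with
$N=N'+2$. For fixed $B$, items (i) and (ii) hold for all $p$ outside a proper
algebraic subset.\hfill$\Box$
\end{prop}

\proofstart The last statement follows from Theorem~\ref{thm:generic} and (F2).
The proofs of Theorems~\ref{thm:vi} and~\ref{thm:loop} use SA1 and SA2 only
through \eqref{eq:peak}, the continuity of $f$ and $f(0)=0$. It remains to
prove \eqref{eq:peak}.

Let $\psi(s):=s+s^\nu$. By item (ii) and $p(0)=0$, there is $c$ such that
$|p(x)|\leq c\,\psi(|x|)$ and $\psi(|x|)\leq c(|x|+|p(x)|)$ for all $x$. Take a
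solution $x_k=(y_k,v_k)$ with peak $R$ over $N$ steps. For $k\leq N'$, we have
$|p(x_k)|\leq|x_{k+1}|+|u_k|\leq2R$. Hence $s:=\max_{k\leq N'}|x_k|$ satisfies
$\psi(s)\leq3cR$.

Apply Theorem~\ref{thm:peak} to the system in item (i), with initial state
$y_1$ and inputs $v_1,\ldots,v_{N'}$. We obtain pairs $x_k'=(y_k',v_k')$ for
$1\leq k\leq N'$, with $y_1'=y_1$, $|x_k'|\leq Cs$ and $p_1(x'_{N'})=0$. Set
$x_0':=x_0$ and $x'_{N'+1}:=0$. These states form a solution to
\eqref{eq:affine} for the inputs $u_k':=v_{k+1}'-p_2(x_k')$. Moreover,
\[
|(x_k',u_k')|\leq2Cs+c\,\psi(Cs)\leq(2+c)C^\nu\psi(s).
\]
Appending a zero input proves \eqref{eq:peak}.\proofend

\section{Case studies}\label{sec:case}

We show that the restrictions in the above results cannot simply be removed.

\subsection{The van der Pol oscillator}

Consider $\ell(x,u)=|x|^2+u^2$ and, for $\delta\in\R$,
\begin{equation}
\begin{aligned}
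x_1^+&=x_1+x_2+\delta x_2^3,\\
x_2^+&=(2-x_1^2)x_2-x_1+\delta x_1^3+u.
\end{aligned}\label{eq:vdp}
\end{equation}
For $\delta=0$, this is the discretized oscillator studied in \cite{source}.

Let $\delta\neq0$. The reduced system $y^+=y+v+\delta v^3$ satisfies SA1 and
SA2 with $\kappa=1$, and the cubic part
$(\delta x_2^3,\ \delta x_1^3-x_1^2x_2)$ vanishes only at the origin. By
Proposition~\ref{prop:affine}, VI converges uniformly in relative error on
$\R^2$.

For $\delta=0$, this conclusion is false, although every state can be steered
to the origin in two steps. The input $u=R$ holds the state at $(R,0)$, so
$\Vl_i(R,0)\leq2iR^2$. We claim that $V_\star(R,0)\geq R^3$ for large $R$.
Otherwise, some solution from $(R,0)$ has cost below $R^3$, so that all its
states and inputs have norm at most $R^{3/2}$. While $x_1\geq R/2$, the second
equation in \eqref{eq:vdp} gives $(x_1^2-2)|x_2|\leq3R^{3/2}$, and hence
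$|x_2|\leq15R^{-1/2}$. Then $x_1$ stays above $R/2$ for at least $R^{3/2}/30$
steps. These steps cost at least $R^{7/2}/120$, which exceeds $R^3$ for large
$R$. This proves the claim. Thus $\Vl_i(R,0)/V_\star(R,0)\to0$ as $R\to\infty$,
for every fixed $i$.

\subsection{The rank condition}

Item (iii) of SA2 cannot be omitted from Theorem~\ref{thm:peak}. The system
\[
x_1^+=x_1+x_2+x_2^5+x_1^2u^2,\qquad x_2^+=u+u^5
\]
satisfies SA1 with $h=(x_2^5,u^5)$, as well as items (i) and (ii) of SA2. The
zero input holds the state at $(R,0)$, with peak $R$.

Fix any $N$ and $C$, let $R$ be large, and consider a solution from $(R,0)$
with peak at most $CR$ over $N$ steps. Suppose that $x_1\geq R-2k$ and
$|x_2|\leq1$ at time $k$, as is the case for $k=0$. Then $x_1^+\geq x_1-2$. If
$k\leq N-2$, we also have $x_1^2u^2\leq CR+2$, so $|u|\leq1/2$ and
$|x_2^+|\leq1$. By induction, $x_1\geq R-2N>0$ at time $N$. Hence
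\eqref{eq:peak} fails for every choice of $N$ and $C$.

\subsection{Even degrees}

Let $f$ be polynomial of even degree $\nu\geq2$, and suppose that the first
component of its leading part is positive on the unit sphere. This defines a
non-empty open set of systems. For each of them, $|f(z)|\geq2|z|$ when $|z|$ is
large, so $V_\star=\infty$ outside a ball. The conclusions of
Theorems~\ref{thm:peak}--\ref{thm:loop} are therefore not generic in any even
degree.

\section{Concluding remarks}\label{sec:conc}

We have used the scaling law of \cite{source} to compare different trajectories
from the same state. For generic polynomial systems of odd degree with
unconstrained inputs, this shows that reaching the origin requires no larger a
peak, up to a constant factor, than running the system for a fixed number of
steps. For positive definite quadratic costs, exact VI then converges
geometrically and uniformly in relative error on the whole state space, and
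finitely many iterations give a globally stabilizing near-optimal feedback.

Several questions remain open. We have no explicit estimate of $\gamma$, and
the horizon $N$ is probably far from minimal. The feedback may be
discontinuous, and we have not studied its robustness. It would also be useful
to treat non-standard dilations, which may cover structured models that are
exceptional in the present setting.

\begin{thebibliography}{99}

\bibitem{bertsekas} D.~P. Bertsekas. Value and policy iterations in optimal
control and adaptive dynamic programming. \emph{IEEE Trans. Neural Netw. Learn.
Syst.}, 28(3), 2017.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{coron} J.-M. Coron. \emph{Control and Nonlinearity}. American
Mathematical Society, 2007.

\bibitem{cgw} J.-M. Coron, L.~Gr\"une, and K.~Worthmann. Model predictive
control, cost controllability, and homogeneity. \emph{SIAM J. Control Optim.},
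58(5), 2020.

\bibitem{clo} D.~A. Cox, J.~Little, and D.~O'Shea. \emph{Using Algebraic
Geometry}. Springer, 2nd edition, 2005.

\bibitem{deimling} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer,
1985.

\bibitem{source} M.~Granzotto, R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, and
J.~Daafouz. Exploiting homogeneity for the optimal control of discrete-time
systems: application to value iteration. In \emph{IEEE Conf. Decision and
Control}, 2021. arXiv:2109.11088.

\bibitem{stopping} M.~Granzotto, R.~Postoyan, D.~Ne\v{s}i\'c, L.~Bu\c{s}oniu,
and J.~Daafouz. Value iteration with stopping criterion: finite iterations,
stability, and near-optimality guarantees. arXiv:2606.23229, 2026.

\bibitem{grimm} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel. Model
predictive control: for want of a local control Lyapunov function, all is not
lost. \emph{IEEE Trans. Automat. Control}, 50(5), 2005.

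\bibitem{grune-rantzer} L.~Gr\"une and A.~Rantzer. On the infinite horizon
performance of receding horizon controllers. \emph{IEEE Trans. Automat.
Control}, 53(9), 2008.

\bibitem{gp} V.~Guillemin and A.~Pollack. \emph{Differential Topology}.
Prentice-Hall, 1974.

\bibitem{jk} V.~Jurdjevic and I.~Kupka. Polynomial control systems. \emph{Math.
Ann.}, 272, 1985.

\bibitem{kalman} R.~E. Kalman. Contributions to the theory of optimal control.
\emph{Bol. Soc. Mat. Mexicana}, 5, 1960.

\bibitem{lincoln} B.~Lincoln and A.~Rantzer. Relaxing dynamic programming.
\emph{IEEE Trans. Automat. Control}, 51(8), 2006.

\bibitem{nm98} D.~Ne\v{s}i\'c and I.~M.~Y. Mareels. Dead beat controllability
of polynomial systems: symbolic computation approaches. \emph{IEEE Trans.
Automat. Control}, 43(2), 1998.

\bibitem{nm99} D.~Ne\v{s}i\'c and I.~M.~Y. Mareels. Controllability of
structured polynomial systems. \emph{IEEE Trans. Automat. Control}, 44(4),
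1999.

\bibitem{rinehart} M.~Rinehart, M.~Dahleh, and I.~Kolmanovsky. Value iteration
for (switched) homogeneous systems. \emph{IEEE Trans. Automat. Control}, 54(6),
2009.

\bibitem{sanchez20} T.~Sanchez, D.~Efimov, and A.~Polyakov. Discrete-time
homogeneity: robustness and approximation. \emph{Automatica}, 122, 2020.

\bibitem{sanchez19} T.~Sanchez, D.~Efimov, A.~Polyakov, J.~A. Moreno, and
W.~Perruquetti. A homogeneity property of discrete-time systems: stability and
convergence rates. \emph{Int. J. Robust Nonlinear Control}, 29(8), 2019.

\end{thebibliography}
\end{document}
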